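# Convergence, Churn and Divergence in Overparameterized Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of overparameterized value estimation mostly concerns a fixed policy, where the iterates form a linear system. The methods used in practice maximize over actions, and their estimates can stay bounded without ever settling. We determine the phases of minimum-norm fitted Q-iteration (FQI) for an arbitrary finite MDP whose features also contain high-dimensional Gaussian nuisance coordinates. The phases are governed by the discount $\gamma$, the variance $V$ of *supervised* ridgeless regression, and the variance $\kappa<1$ of the maximum of independent standard Gaussians, one per action. If $\gamma^2V<1$, FQI converges, provided an explicit finite-dimensional recursion reaches a stable fixed point. If $1<\gamma^2V<1/\kappa$, then for any $o(n)$ iterations on $n$ transitions the error stays bounded, yet every two iterates have greedy policies that disagree on a constant fraction of states. If $\gamma^2V>1/\kappa$, the error grows exponentially over that period. Neither threshold depends on the rewards, the dynamics or the sampling distribution over the finite MDP. Above the first threshold FQI never converges, however long it runs, because all of the exponentially many policies on the batch are unstable at once. This last result extends to arbitrary MDPs and features whose successor features have a Gaussian component.

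## 1 Introduction

Overparameterization offers a possible way around the deadly triad of off-policy data, bootstrapping and function approximation. A model that fits every Bellman target exactly makes no projection error on the data. Xiao et al. (2022) developed this idea for linear models. They showed that fitted value iteration is driven by a *core matrix* $W$, which expresses successor features in terms of training features, and that it converges when $\|W\|<1/\gamma$. Their theory concerns a fixed policy, while their experiments estimate optimal values.

Maximizing over actions changes the observed behavior. Values are overestimated (Thrun and Schwartz, 1993). They can become unrealistically large without growing indefinitely (van Hasselt et al., 2018). The greedy policy can keep changing on a sizable fraction of states after performance has leveled off (Schaul et al., 2022). Contraction conditions do not say where convergence ends or what replaces it.

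In this paper we answer both questions for a model in which the classical causes of failure are absent: the optimal values are realizable, the function class is Bellman complete, and the data cover every policy. We find two thresholds. The first, $\gamma^2V=1$, is where small *differences* between value estimates begin to grow. The second, $\gamma^2\kappa V=1$, is where the estimates themselves begin to grow. They are distinct because a maximum passes on a small perturbation at full size, but converts part of a large one into a common bias that the discount then contracts. Between the thresholds lies a phase of bounded values and persistent policy churn.

The convergence and non-convergence statements hold on a fixed batch as the number of iterations tends to infinity. Neither follows from a mean-field limit at a fixed iteration count.

## 2 Related work

The closest results are those of Xiao et al. (2022) and Che et al. (2024). The latter treat target networks and extend norm conditions on the core matrix to Q-learning. Such conditions are sufficient for convergence but do not locate the transition. In the model below, the max-norm of the core matrix is of order $\sqrt n$ in all three phases. Perdomo et al. (2023) and Wu et al. (2025) give spectral characterizations for policy evaluation, and Thomas (2022) and Brellmann et al. (2024) study policy evaluation in high-dimensional limits. Guarantees under completeness and coverage (Munos and Szepesvári, 2008) need a small regression error, which interpolation need not provide.

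Oscillation of approximate control is known from small examples (Bertsekas and Tsitsiklis, 1996; de Farias and Van Roy, 2000). Thrun and Schwartz (1993) derive overestimation from postulated independent errors. Here the errors are generated by the algorithm, and non-convergence is the typical outcome on a random batch.

The quantity $V$ comes from the study of benign and tempered overfitting (Bartlett et al., 2020; Hastie et al., 2022; Mallinar et al., 2022). Our first threshold is analogous to the transition to chaos that mean-field theory predicts for random recurrent networks (Sompolinsky et al., 1988; Molgedey et al., 1992; Kadmon and Sompolinsky, 2015).

We use the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Li and Wei (2022) used such representations over nearly linear time scales. For the centered real Ginibre ensemble, large deviations at speed $n^2$ are due to Ben Arous and Zeitouni (1998). We need a bound of this strength for arbitrary means and general row covariances, and prove one directly.

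## 3 Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\rho(\cdot)$ for the spectral radius. For positive definite $S$, let $\langle x,y\rangle_S=x^\top Sy$, with norm $\|x\|_S$. Let $\operatorname{osc}(Q)=\max Q-\min Q$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants $c,C>0$ do not depend on $n$.

**Linear function approximation** We consider an MDP with $m\ge2$ actions, discount $\gamma\in(0,1)$ and optimal action values $Q^*$. These are approximated by $\phi(s,a)^\top\theta$. For independent standard Gaussians $g_1,\dots,g_m$, put
$$\kappa=\operatorname{Var}\big(\max_b g_b\big),\qquad \nu=\big(\mathbb E\max_b g_b^2\big)^{1/2}.$$
We have $\kappa<1$. For two actions $\kappa=1-1/\pi$, and $\kappa\to0$ as $m\to\infty$.

### 3.1 Batch Value Estimation

The data are transitions $(s_i,a_i,R_i,s_i')_{i=1}^n$. Let $M$ have rows $\phi(s_i,a_i)^\top$, and for each action $b$ let $N_b$ have rows $\phi(s_i',b)^\top$. In the overparameterized regime $M$ has rank $n$. Minimum-norm FQI is
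$$\theta_0=0,\qquad \theta_{t+1}=M^\dagger\big(R+\gamma\max_b N_b\theta_t\big),\tag{1}$$
with the maximum taken coordinatewise.

**Latent MDPs with nuisance features** Fix any finite MDP with latent states $h$, state-action pairs $z=(h,a)\in\mathcal Z$, transition kernel $P$ and mean rewards $r$. An observed state is $s=(h,\xi_1,\dots,\xi_m)$, where the $\xi_b\sim\mathcal N(0,\Sigma)$ are independent vectors in $\mathbb R^d$, redrawn at every step. The features are
$$\phi(s,a)=(e_{h,a},\ \xi_a),$$
where $e_{h,a}$ is a standard basis vector of $\mathbb R^{\mathcal Z}$.

Transitions are sampled independently, with $z_i$ drawn from any distribution $\mu$ of full support. The reward is $R_i=r(z_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The value prediction error is
$$\mathcal E(\theta)=\mathbb E\big(\phi(s,a)^\top\theta-Q^*(h,a)\big)^2$$
under the data distribution.

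Every Bellman backup depends only on $(h,a)$, so it is representable. With infinite data, FQI would be tabular value iteration.

Write $M=[U,X]$, where $U$ contains the indicator features and $X$ the nuisance features. The dimension $d$ and the covariance $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, may depend on $n$.

**Assumption 1.** *We have $\operatorname{tr}\Sigma\le1$ and $\lambda_{\lceil(1+\delta_0)n\rceil}\ge\delta_0\lambda_{\lfloor n/2\rfloor}>0$ for a constant $\delta_0>0$. Moreover,*
$$\operatorname{tr}\big((X^\dagger)^\top\Sigma X^\dagger\big)\to V\in(0,\infty)\quad\text{in probability}.$$

The spectral condition allows power-law spectra, as well as isotropic features with $d/n\to\psi>1$. The number $V$ is the test error of the minimum-norm interpolant of pure unit-variance noise.

## 4 Over-Parameterized Fitted Q-Iteration

There is one core matrix $W_b=N_bM^\dagger$ for each action. Writing $\theta_t=M^\dagger x_t$, the update (1) becomes
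$$x_0=0,\qquad x_{t+1}=\mathcal Tx_t,\qquad \mathcal Tx=R+\gamma\max_bW_bx.$$
A *batch policy* $\pi$ assigns a distribution over actions to each row $i$. Its core matrix $W_\pi$ has as its $i$th row the corresponding average of the $i$th rows of the $W_b$. We write $\pi_x$ for the greedy batch policy at $x$, with a fixed rule for ties.

**Instability of every policy** FQI chooses among $m^n$ deterministic batch policies after seeing the data. Instability of a typical policy would therefore leave open the possibility that FQI finds a stable one. The first theorem excludes this. It does not require the latent model.

**Theorem 1.** *Fix $M$ of rank $n$. Suppose that $N_b=\bar N_b+E_b$, where the $\bar N_b$ are arbitrary fixed matrices and all rows of the $E_b$ are independent $\mathcal N(0,\Gamma)$ vectors. Suppose that $S=(M^\dagger)^\top\Gamma M^\dagger$ is nonsingular and that $R$ has a density given $(N_b)$. Let $J$ be a positive even integer with*
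$$\Lambda:=\gamma^2\big(\operatorname{tr}S-2J\|S\|\big)>1.$$
*Then, with probability at least $1-m^nn^{3J/2}\Lambda^{-J(J-1)/4}$:*

1. *every deterministic batch policy satisfies $\rho(\gamma W_\pi)>1$;*
2. *the sequence $\theta_t$ does not converge;*
3. *either $\theta_t$ is unbounded, or the greedy batch policy changes infinitely often.*

A suitable $J$ makes this probability tend to one whenever $\gamma^2\operatorname{tr}S\ge1+c$ and $\|S\|=o(n^{-1/2})$. Random $\bar N_b$ that are independent of the noise are handled by conditioning.

### 4.1 The Three Phases

We now return to the latent model. At a fresh state, a fitted function equals a table $Q\in\mathbb R^{\mathcal Z}$ plus independent Gaussian errors of some variance $q$. The following map describes how this pair evolves.

**Definition 1.** *Draw $z\sim\mu$, its noisy reward $R$, and $h'\sim P(\cdot\mid z)$. Set*
$$Y=R+\gamma\max_b\big(Q(h',b)+\sqrt q\,g_b\big),\qquad F(Q,q)=\Big(\big(\mathbb E[Y\mid z]\big)_{z\in\mathcal Z},\ V\,\mathbb E\operatorname{Var}(Y\mid z)\Big).$$
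*Let $(Q_0,q_0)=(0,0)$ and $(Q_{t+1},q_{t+1})=F(Q_t,q_t)$. We say that this recursion* settles *if it converges to a point $(Q_\infty,q_\infty)$ at which the Jacobian satisfies $\rho(DF)<1$.*

The map $F$ does not depend on $n$. It is continuous for $q\ge0$ and smooth for $q>0$, and $q_t\ge V\sigma^2$ for $t\ge1$. Our main result is the following.

**Theorem 2.** *Let Assumption 1 hold, and let $T_n=o(n)$.*

**(a) Convergence.** *If $\gamma^2V<1$ and the recursion settles, then w.h.p. $\theta_t$ converges geometrically to a limit $\theta_\infty$ as $t\to\infty$.*

**(b) Churn.** *If $1<\gamma^2V<1/\kappa$, then w.h.p. $\mathcal E(\theta_t)\le C$ for all $t\le T_n$. Moreover, for all $1\le t'<t\le T_n$ and every latent state $h$, the greedy actions of $\theta_t$ and $\theta_{t'}$ differ at a fresh observation of $h$ with probability at least $c$.*

**(c) Divergence.** *If $\gamma^2V>1/\kappa$, then for each $\Lambda_0\in(1,\gamma^2\kappa V)$, w.h.p. $\mathcal E(\theta_t)\ge c\Lambda_0^t$ for all $1\le t\le T_n$.*

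*Whenever $\gamma^2V>1$, the three conclusions of Theorem 1 also hold w.h.p. In particular, FQI never converges.*

Parts (b) and (c) hold for every latent MDP. Part (b) concerns all pairs of iterates, so the motion is not an approximate cycle over this period.

The additional hypothesis in (a) concerns a map in $|\mathcal Z|+1$ dimensions. We do not know whether it is automatic, but it holds in the following cases.

**Proposition 1.** *The recursion settles under each of these conditions:*

1. *$\gamma(1+\nu\sqrt V)<1$;*
2. *$\gamma^2\kappa V<1$ and $\operatorname{osc}(r)$ is sufficiently small, given the other parameters;*
3. *$\gamma^2V<1$, the latent dynamics are deterministic, optimal actions are unique, and $\sigma$ is sufficiently small.*

Case 2 shows that the threshold $\gamma^2V=1$ is sharp for every transition kernel and sampling distribution. It also shows that the recursion can settle inside the churn phase. The learning curve then levels off while the policy keeps changing.

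For $\Sigma=I/d$ and $d/n\to\psi>1$, the Marchenko–Pastur law gives $V=1/(\psi-1)$. The phases become:

| Overparameterization | Behavior of FQI |
|---|---|
| $\psi>1+\gamma^2$ | convergence, if the recursion settles |
| $1+\kappa\gamma^2<\psi<1+\gamma^2$ | bounded error with persistent churn |
| $1<\psi<1+\kappa\gamma^2$ | exponential growth |

For other spectra, adding parameters need not make $V$ small. The standard asymptotic formula gives $V=\alpha-1$ for $\lambda_j\propto j^{-\alpha}$, even with infinitely many features (Mallinar et al., 2022). Our proofs do not use that formula.

### 4.2 Value Prediction Error

The same recursion gives the exact error and the size of the overestimation.

**Theorem 3.** *Under Assumption 1, for each fixed $t$,*
$$\mathcal E(\theta_t)\to\sum_z\mu(z)\big(Q_t(z)-Q^*(z)\big)^2+q_t\quad\text{in probability}.$$
*Under the hypotheses of Theorem 2(a), this also holds for $t=\infty$, and entrywise*
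$$Q^*<Q_\infty\le Q^*+\frac{\gamma\sqrt{q_\infty}}{1-\gamma}\,\mathbb E\max_bg_b.$$

When mean rewards are constant, the upper bound is attained and $q_\infty=V\sigma^2/(1-\gamma^2\kappa V)$. This quantity stays bounded as $\gamma^2V\uparrow1$. Thus FQI can lose convergence without any warning in its prediction error.

## 5 Regularizers

Xiao et al. (2022) propose two regularizers. One penalizes weights outside the row space of $M$. It vanishes along (1), so it cannot remove churn in this linear setting. The other encourages orthonormal features. The isotropic example shows that whitening the nuisance covariance still leaves the requirement $d/n>1+\gamma^2$.

Theorem 2 identifies $V$ as the quantity that a regularizer should reduce. Ridge regression does this directly.

**Corollary 1.** *Replace $M^\dagger$ in (1) by $M^\top(MM^\top+\omega I)^{-1}$, where $\omega=\omega_n\ge0$ is bounded. Define $V$ using $X^\top(XX^\top+\omega I)^{-1}$ in place of $X^\dagger$. Then Theorems 2 and 3 hold unchanged.*

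For isotropic features and fixed $\omega$,
$$V(\omega)=\frac1\psi\int\frac{x}{(x+\omega)^2}\,\mathrm{MP}_{1/\psi}(dx),$$
where $\mathrm{MP}_{1/\psi}$ is the Marchenko–Pastur law with ratio $1/\psi$. This function decreases to zero. Bounded values are obtained once $V(\omega)<1/(\kappa\gamma^2)$, whereas convergence fails as long as $V(\omega)>1/\gamma^2$. Tuning the penalty only until the values stop exploding therefore leaves FQI in the churn phase.

## 6 Conclusion

We have shown that the variance of supervised interpolation sets two thresholds for fitted Q-iteration. Maximization separates the loss of convergence from the loss of boundedness, and the interval between them consists of persistent policy churn. This occurs with realizability, completeness and full coverage, and without minibatch noise or exploration.

Several questions remain. Boundedness and exponential growth are proved for $o(n)$ iterations, although convergence and non-convergence are proved for infinite time. The critical cases are not determined, and the proofs use Gaussianity. Semi-gradient Q-learning and learned features would require further ideas.

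# Appendix

## A Proofs

We use three standard facts.

**(G1)** If $G$ has $k$ independent $\mathcal N(0,\Sigma')$ columns, then with probability at least $1-2e^{-t^2/2}$, every unit vector $u\in\mathbb R^k$ satisfies
$$\big|\|Gu\|-\sqrt{\operatorname{tr}\Sigma'}\big|\le\sqrt{\|\Sigma'\|}\,(\sqrt k+1+t).$$
This follows from Gordon (1985) and Gaussian concentration.

**(G2)** If $y$ has independent centered coordinates with bounded sub-Gaussian norms, then
$$\Pr\big(|y^\top Sy-\mathbb Ey^\top Sy|>t\big)\le2\exp\big(-c\min(t^2/\|S\|_F^2,\ t/\|S\|)\big).$$
This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(G3)** Let $\Xi$ have independent $\mathcal N(0,S)$ rows, and let $u_1,u_2,\dots$ be $S$-orthonormal. Suppose $u_k$ is a function of $\Xi u_1,\dots,\Xi u_{k-1}$ and of auxiliary variables independent of $\Xi$. Then the $\Xi u_k$ are independent standard Gaussian vectors, independent of the auxiliary variables. This follows by induction from the independence of orthogonal Gaussian projections.

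### A.1 Proof of Theorem 1

**Lemma 1.** *Let $W=\bar W+\Xi$, where $\bar W$ is fixed and $\Xi$ has independent $\mathcal N(0,S)$ rows. With $S,J,\Lambda$ as in Theorem 1,*
$$\Pr\big(\rho(\gamma W)\le1\big)\le n^{3J/2}\Lambda^{-J(J-1)/4}.$$

*Proof.* Choose $i$ with $S_{ii}\ge\operatorname{tr}S/n$. Write $W=W_0+e_iw^\top$, where row $i$ of $W_0$ is zero. Let $v_k=(\gamma W_0)^{k-1}e_i$, and let $\ell_k$ be the $S$-distance from $v_k$ to the span of $v_1,\dots,v_{k-1}$. Since $\Lambda>1$, we have $\gamma\ell_1\ge n^{-1/2}$.

Put $a_k=\gamma w^\top v_k$. As power series in $\zeta$,
$$\det(I-\zeta\gamma W)=\det(I-\zeta\gamma W_0)\Big(1-\sum_{k\ge1}a_k\zeta^k\Big).$$
Taking logarithms gives
$$\operatorname{tr}(\gamma W)^k=\operatorname{tr}(\gamma W_0)^k+ka_k+\text{a polynomial in }a_1,\dots,a_{k-1}.$$
Given $W_0,a_1,\dots,a_{k-1}$, the variable $a_k$ is Gaussian with standard deviation $\gamma\ell_k$. If $\rho(\gamma W)\le1$, every trace on the left has modulus at most $n$. Hence
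$$\Pr\big(\rho(\gamma W)\le1\mid W_0\big)\le\prod_{k=1}^J\frac{n}{\gamma\ell_k}\le n^{3J/2}\prod_{k=1}^{J-1}H_k^{-(J-k)},\qquad H_k=\frac{\ell_{k+1}}{\ell_k}.\tag{2}$$

Let $u_1,u_2,\dots$ be the $S$-orthonormalization of $v_1,v_2,\dots$. Then $H_k$ is the $S$-distance from $\gamma W_0u_k$ to the span of $u_1,\dots,u_k$. By (G3), given the earlier products, $W_0u_k$ is Gaussian with covariance $I-e_ie_i^\top$. Thus, for $k<J$, $H_k$ is conditionally the Euclidean norm of a Gaussian vector whose covariance has norm at most $s=\gamma^2\|S\|$ and trace at least $\tau=\gamma^2(\operatorname{tr}S-J\|S\|)$. In particular, $H_k>0$ almost surely.

Let $s_j$ be the eigenvalues of this covariance. Whatever the mean, for $t\ge0$,
$$\mathbb E\big[e^{-tH_k^2}\mid\text{past}\big]\le\prod_j(1+2ts_j)^{-1/2}\le(1+2ts)^{-\tau/(2s)},$$
where the second step uses concavity of the logarithm. The right side is the Laplace transform of $s\chi^2_{\tau/s}$. Negative moments are positive mixtures of Laplace transforms, so
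$$\mathbb E[H_k^{-J}\mid\text{past}]\le\prod_{j=1}^{J/2}(\tau-2js)^{-1}\le\Lambda^{-J/2}.$$
By Jensen's inequality, the conditional expectation of $H_k^{-(J-k)}$ is at most $\Lambda^{-(J-k)/2}$. Taking successive conditional expectations in (2) proves the lemma. □

*Proof of Theorem 1.* A union bound over the $m^n$ deterministic policies proves conclusion 1. We work on that event and remove two null sets.

For any finite sequence of deterministic policies, the iteration that uses those policies satisfies $x_{t+1}-x_t=AR$, where $A$ is polynomial in the entries of the $W_b$. If all $W_b$ equal $W$, then $A=(\gamma W)^t$. Thus $\det A$ is a nonzero polynomial. The $W_b$ have a joint density, so almost surely all of these countably many matrices $A$ are invertible.

For each deterministic $\pi$, choose a left eigenvector $l_\pi$ of $\gamma W_\pi$ whose eigenvalue has modulus greater than one. Since $R$ has a conditional density, almost surely $l_\pi^*AR\ne0$ for all $\pi$ and $A$. If the greedy policy equals $\pi$ from time $t$ onward, then
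$$x_{t+k+1}-x_{t+k}=(\gamma W_\pi)^kAR,$$
which is unbounded in $k$. Since $x_{t+1}=R+\gamma\max_bN_b\theta_t$, the weights are also unbounded. This proves conclusion 3.

Almost surely, every $I-\gamma W_\pi$ is invertible and distinct actions have distinct rows. Every fixed point of $\mathcal T$ is then one of the points $(I-\gamma W_\pi)^{-1}R$. A tie at such a point confines $R$ to a hyperplane, so almost surely no fixed point has a tie. If $\theta_t$ converged, then $x_t$ would converge to a fixed point, and the greedy policy would eventually be constant. This contradicts conclusion 3. □

### A.2 The Design

From now on we use the latent model. We allow a bounded ridge parameter $\omega\ge0$, so that the proofs also give Corollary 1. The argument in A.1 applies unchanged with the ridge fitting matrix.

Put
$$K_0=XX^\top+\omega I,\qquad K=K_0+UU^\top,\qquad L=U^\top K^{-1},\qquad S=K^{-1}X\Sigma X^\top K^{-1}.$$
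The function fitted to targets $x$ has table $Lx$ and nuisance variance $\|x\|_S^2$. Consequently,
$$\mathcal E(\theta_t)=\sum_z\mu(z)\big((Lx_t)(z)-Q^*(z)\big)^2+\|x_t\|_S^2.\tag{3}$$
Also,
$$(W_bx)_i=(Lx)(h_i',b)+(\Xi_bx)_i.$$
Given $M$, all rows of the $\Xi_b$ are independent $\mathcal N(0,S)$ vectors, independent of the rewards and latent successors.

**Lemma 2.** *The matrix $S$ is almost surely nonsingular. W.h.p., $\|L\|\le C/\sqrt n$ and $\|S\|\le C/n$. In probability,*
$$LU\to I,\qquad U^\top SU\to0,\qquad \sum_{i:z_i=z}S_{ii}\to\mu(z)V.$$

*Proof.* Nonsingularity holds because $\Sigma$ has rank greater than $n$.

As in Bartlett et al. (2020), split the spectrum into a head and a tail. In the eigenbasis of $\Sigma$, write $X=[X_1,X_2]$, where $X_1$ has $k=\lfloor n/2\rfloor$ columns. Let $\tau=n\lambda_k+\sum_{j>k}\lambda_j\le C$. By (G1), w.h.p.,
$$\|X_2\|^2\le C\tau,\qquad \lambda_{\min}(XX^\top)^{1/2}\ge\Big(\sum_{j>k}\lambda_j\Big)^{1/2}-2\sqrt{n\lambda_k}.$$
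Applying (G1) to the first $\lceil(1+\delta_0)n\rceil$ standardized columns also gives $\lambda_{\min}(XX^\top)\ge cn\lambda_k$. Together these give $\lambda_{\min}(XX^\top)\ge c\tau$.

For $y\in\mathbb R^n$, let $\beta=X^\top K_0^{-1}y=(\beta_1,\beta_2)$. Then $\|X\beta\|\le\|y\|$ and $\|\beta\|^2\le C\|y\|^2/\tau$. The tail contributes at most $\lambda_k\|\beta\|^2\le C\|y\|^2/n$ to $\beta^\top\Sigma\beta$. By (G1), the head contributes at most
$$\frac Cn\|X_1\beta_1\|^2\le\frac Cn\big(\|y\|+\|X_2\|\|\beta\|\big)^2\le\frac Cn\|y\|^2.$$
Thus $S_0=K_0^{-1}X\Sigma X^\top K_0^{-1}$ has norm at most $C/n$. Its trace tends to $V$ by assumption.

All eigenvalues of $K_0$ are at least $c\tau+\omega$, and at least half are at most $C\tau+\omega$. Hence $a=\operatorname{tr}K_0^{-1}/n$ satisfies $a\ge c\|K_0^{-1}\|$ and $a\ge c$. The matrix $K_0$ is rotationally invariant and independent of $U$. Given its spectrum, $e^\top K_0^{-1}e$ has mean $a$ and variance $O(a^2/n)$ for each fixed unit vector $e$. Since $U$ has a fixed number of columns and $U^\top U/n\to\operatorname{diag}(\mu)$, we get $U^\top K_0^{-1}U\succeq cnaI$ w.h.p.

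The Woodbury identity gives
$$L=(I+U^\top K_0^{-1}U)^{-1}U^\top K_0^{-1},\qquad S=(I-UL)^\top S_0(I-UL).$$
It follows that $\|L\|\le C/\sqrt n$, $\|I-LU\|\le C/n$ and $\|S\|\le C/n$. Since $(I-UL)U=U(I-LU)$, we also get $U^\top SU\to0$.

Finally, $S-S_0$ has rank at most $2|\mathcal Z|$ and norm $O(1/n)$, so its nuclear norm tends to zero. The labels $z_i$ are independent of $S_0$, whose diagonal entries are $O(1/n)$. Chebyshev's inequality gives the last limit. □

We henceforth condition on designs satisfying Lemma 2. Theorem 1, applied conditionally on the latent successors with $J$ a small multiple of $n$, now proves the last assertion of Theorem 2.

Define
$$|x|=\|Lx\|_\infty+\|x\|_S.$$
Lemma 2 gives $|x|\le C\|x\|/\sqrt n$. Together with (G1), it also gives $\|W_b\|\le C$ w.h.p.

### A.3 Reused Data on an Explored Subspace

An *explored subspace* $\mathcal V$ is the span of $T$ sequential queries $v_1,\dots,v_T\in\mathbb R^n$, where $T=o(n)$ is deterministic. Each query may depend on the design, rewards, latent successors, independent auxiliary randomness, and earlier answers $(\Xi_bv_j)_b$. The FQI iterates are admissible queries.

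We compare the batch with an independent reference transition $(z,R,h')$ as in Definition 1, together with independent vectors $\zeta_b\sim\mathcal N(0,S)$. Set
$$f_b(x)=(Lx)(h',b)+\zeta_b^\top x,\qquad Y(x)=R+\gamma\max_bf_b(x),\qquad Y'(x,u)=\gamma f_{b(x)}(u),$$
where $b(x)$ maximizes $f_b(x)$. For reference variables, write
$$\bar Y=\big(\mathbb E[Y\mid z]\big)_z,\qquad [Y_1,Y_2]=V\,\mathbb E\operatorname{Cov}(Y_1,Y_2\mid z).$$
These expectations are over the reference variables only. By definition,
$$\big(\bar Y(x),[Y(x),Y(x)]\big)=F(Lx,\|x\|_S^2).\tag{4}$$

**Lemma 3.** *Fix $\varepsilon>0$ and $B\ge1$. Call $x$ regular if $|x|\le B$ and $\|x\|_S\ge1/B$. There are constants $\delta,\delta'>0$ such that, for any explored subspace $\mathcal V$, the following hold w.h.p., simultaneously for all $x,y,u\in\mathcal V$.*

**(i)** *We have $\|W_bu\|\le2\sqrt n\,|u|$, and*
$$\|L\mathcal Tx-\bar Y(x)\|_\infty\le\varepsilon(1+|x|),$$
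$$\big|\langle\mathcal Tx,\mathcal Ty\rangle_S-[Y(x),Y(y)]\big|\le\varepsilon^2(1+|x|)(1+|y|).$$

**(ii)** *If $x$ is regular and $|y-x|\le\delta'$, then $\pi_x$ and $\pi_y$ differ on at most $\delta n/2$ rows.*

**(iii)** *If $x$ is regular and a batch policy $\pi$ differs from $\pi_x$ on at most $\delta n$ rows, then $u'=\gamma W_\pi u$ and $Y'=Y'(x,u)$ satisfy*
$$\|Lu'-\bar Y'\|_\infty\le\varepsilon|u|,\qquad \big|\langle u',\mathcal Tx\rangle_S-[Y',Y(x)]\big|\le\varepsilon|u|,$$
$$\big|\|u'\|_S^2-[Y',Y']\big|\le\varepsilon^2|u|^2.$$

**(iv)** *If $T=O(\log^2n)$ and $x$ is regular, then at most $\sqrt n$ rows have a gap of at most $1/n$ between their two largest values $(W_bx)_i$.*

*Proof.* Orthonormalize the queries in the $S$ inner product, adding a new direction whenever a query lies in the span of the earlier directions. By (G3), there are independent standard Gaussian $n\times T$ matrices $G_b$, independent of the rewards and latent successors, and a linear isometry $w:(\mathcal V,\|\cdot\|_S)\to\mathbb R^T$ such that
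$$(W_bx)_i=f_{ib}(Lx,w(x)),\qquad f_{ib}(Q,w):=Q(h_i',b)+(G_bw)_i.$$
The reference moments also depend only on these parameters. It therefore suffices to prove uniform statements over $p=(Q,w)\in\mathbb R^{\mathcal Z}\times\mathbb R^T$, with norm $|p|=\|Q\|_\infty+\|w\|$. By (G1), $\|G_b\|\le2\sqrt n$ w.h.p., which gives the first claim in (i).

*Fixed parameters.* Let $v$ have coordinates
$$aR_i+\gamma\max_bf_{ib}(p)\qquad\text{or}\qquad\gamma f_{i,b_i(p)}(p'),$$
where $a,p,p'$ are fixed and bounded, and $b_i(p)$ is the maximizing action. The coordinates are independent and uniformly sub-Gaussian. Coordinate $i$ has the law of the corresponding reference variable $Y$ given $z=z_i$. Thus $v=U\bar Y+v^\circ$, with $v^\circ$ centered.

Lemma 2 gives $LU\bar Y=\bar Y+o(1)$, $\|U\bar Y\|_S=o(1)$ and $\mathbb E\|v^\circ\|_S^2=[Y,Y]+o(1)$. Apply sub-Gaussian concentration to $Lv^\circ$ and (G2) to $\|v^\circ\|_S^2$. For any fixed tolerance, $Lv$ and $\|v\|_S^2$ are within that tolerance of $\bar Y$ and $[Y,Y]$, except with probability $Ce^{-cn}$. The same argument applies to sums of two such vectors, so polarization handles inner products.

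A bounded parameter set has a net of any fixed mesh with $e^{O(T+1)}=e^{o(n)}$ points. The estimates therefore hold simultaneously on such nets.

*Part (i).* The vector $(aR_i+\gamma\max_bf_{ib}(p))_i$ is w.h.p. $C\sqrt n$-Lipschitz in $(a,p)$. Since $|v|\le C\|v\|/\sqrt n$, the estimates extend from a fine net to the unit ball. Positive homogeneity, applied to $(1,p)/(1+|p|)$, proves (i).

*Parts (ii) and (iii).* Fix a small $\varepsilon_1>0$. By (G1) and a union bound over row sets, we can choose $\delta$ so that w.h.p.
$$\sum_{i\in I}\sum_bf_{ib}(p')^2\le\varepsilon_1^2n|p'|^2\quad\text{for all }p'\text{ and all }|I|\le2\delta n.\tag{5}$$
Indeed, the logarithm of the number of row sets is $O(n\delta\log(1/\delta))$, and $T=o(n)$.

Take a $\delta'$-net of the regular parameters. At a net point, a row has top-two gap at most $\eta$ with probability at most $C\eta$, because $\|w\|\ge1/B$. Choose $\eta$ small. By Hoeffding's inequality, w.h.p. every net point has at most $\delta n/8$ such rows.

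Moving the parameter by at most $2\delta'$ changes some $f_{ib}$ by more than $\eta/2$ on at most $Cn(\delta'/\eta)^2$ rows. Choose $\delta'\le\varepsilon_1$ to make this at most $\delta n/8$. Every parameter within $2\delta'$ of a net point then has the same greedy actions as that point outside $\delta n/4$ rows. This proves (ii).

For (iii), normalize $|u|=1$ and replace the parameters of $x$ and $u$ by nearby net points. Replace $\pi$ by the greedy policy of the first net point, which changes at most $2\delta n$ rows. By (5) and $\|G_b\|\le2\sqrt n$, the vectors $u'$ and $\mathcal Tx$ change by at most $C\varepsilon_1\sqrt n$.

The reference variables change in $L^2$ by an amount tending to zero with $\varepsilon_1$, uniformly in $n$. This follows from the same gap estimate and their bounded fourth moments. Taking $\varepsilon_1$ small proves (iii).

*Part (iv).* Use an $n^{-2}$-net, of size $\exp(O(\log^3n))$. Passing to a net point changes each $f_{ib}$ by less than $1/n$. At a net point, rows independently have gap at most $3/n$ with probability $O(1/n)$. The probability that more than $\sqrt n$ rows do so is at most $e^{-\sqrt n}$ for large $n$. A union bound finishes the proof. □

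By Lemma 3(i), equation (4) and continuity of $F$, for every fixed $t$,
$$(Lx_t,\|x_t\|_S^2)\to(Q_t,q_t)\quad\text{in probability}.\tag{6}$$
Together with (3), this proves the fixed-time part of Theorem 3.

### A.4 Proof of Theorem 2(b) and (c)

The following comparison makes the second threshold independent of the MDP.

**Lemma 4.** *For all real $a_1,\dots,a_m$, we have $\operatorname{Var}\big(\max_b(a_b+g_b)\big)\ge\kappa$.*

*Proof.* Let $\Phi$ be the standard normal distribution function and let $\ell=\Phi'/\Phi$. Define $H$ on $(0,\infty)$ by $H(-\log\Phi(t))=\ell(t)$. Since $\ell'=-\ell(t+\ell)$,
$$H'(-\log\Phi(t))=t+\ell(t).$$
The right side increases in $t$, because its derivative is $\operatorname{Var}(g_1\mid g_1\le t)>0$. As $-\log\Phi$ decreases, $H$ is concave.

At the $u$-quantile $t$ of the maximum, the numbers $y_b=-\log\Phi(t-a_b)$ sum to $-\log u$. The density there is
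$$u\sum_bH(y_b)\le u\,m\,H(-\log u/m).$$
The right side is the density at the $u$-quantile when all $a_b=0$. Hence the quantile function $\chi$ has derivative at least as large as in that case. The identity $\operatorname{Var}=\frac12\iint(\chi(u)-\chi(v))^2\,du\,dv$ proves the claim. □

Put
$$a_t=\operatorname{osc}(Lx_t),\qquad b_t=\|x_t\|_S,\qquad c_t=\|Lx_t\|_\infty,\qquad e_t=\varepsilon(1+b_t+c_t).$$
For any table $Q$, the difference $\max_b(Q(h',b)+\sqrt q\,g_b)-\sqrt q\max_bg_b$ lies in $[\min Q,\max Q]$. Apply Lemma 3(i) to the span of the iterates. W.h.p., for all $t<T_n$,
$$\begin{aligned}
a_{t+1}&\le\operatorname{osc}(r)+\gamma a_t+2e_t,\\
b_{t+1}&\le\sqrt V\big(\sigma+\gamma a_t+\gamma\sqrt\kappa\,b_t\big)+e_t,\\
c_{t+1}&\le\|r\|_\infty+\gamma\nu b_t+\gamma c_t+e_t.
\end{aligned}\tag{7}$$
Conditioning on $h'$ and using Lemma 4 also gives
$$b_{t+1}^2\ge V\sigma^2+\gamma^2\kappa Vb_t^2-e_t^2.\tag{8}$$

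**Divergence** Suppose $\gamma^2\kappa V>\Lambda_0>1$. By (6), w.h.p. $b_1$ is bounded away from zero and $c_1$ is bounded. Choose a large constant $B$, and then a small $\varepsilon$.

We show inductively that $1+c_t\le Bb_t$ and $b_t\ge b_1$ for $t\ge1$. Under these conditions, (8) gives $b_{t+1}^2\ge\Lambda_0b_t^2$. By (7),
$$1+c_{t+1}\le\Big(\frac{1+\|r\|_\infty}{b_1}+\nu+\gamma B+\varepsilon(1+B)\Big)b_t\le Bb_{t+1}.$$
This closes the induction, and (3) proves part (c).

**Boundedness** Suppose $\gamma^2\kappa V<1$. At $\varepsilon=0$, the nonnegative coefficient matrix in (7) is triangular, with diagonal entries $\gamma$, $\gamma\sqrt{\kappa V}$ and $\gamma$. Its spectral radius remains below one for small $\varepsilon$. Hence $|x_t|\le C$ and $\mathcal E(\theta_t)\le C$ for all $t\le T_n$.

The errors in Lemma 3(i) can now be made uniformly smaller than any fixed constant. In particular, (8) gives $b_t^2\ge V\sigma^2/2$ for $t\ge1$.

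**Churn** Assume also that $\gamma^2V>1$. For $t>t'\ge0$, let
$$D=D(t,t')=\min_{\alpha\in\mathbb R}\|x_t-\alpha x_{t'}\|_S.$$
Condition the reference variables on $z,R,h'$ and $(\zeta_b^\top x_{t'})_b$. This determines $Y(x_{t'})$. It leaves $f_b(x_t)=A_b+Dg_b$, where the $A_b$ are determined and the $g_b$ are independent standard Gaussians.

The minimizing coefficient for $D(t+1,t'+1)$ is bounded, since $b_{t'+1}$ is bounded below. Lemma 3(i) and the law of total variance therefore give
$$D(t+1,t'+1)^2\ge\gamma^2V\,\mathbb E\operatorname{Var}\big(\max_b(A_b+Dg_b)\mid A\big)-C\varepsilon^2.\tag{9}$$

By Lemma 4, the expected variance is always at least $\kappa D^2$. If $D^2\le V\sigma^2/4$, then given $h'$ the $A_b$ are independent Gaussians with variance $b_t^2-D^2\ge V\sigma^2/4$. Their top-two gap exceeds $\sqrt D$ with probability at least $1-C\sqrt D$. On that event, the conditional variance divided by $D^2$ tends to one uniformly as $D\to0$.

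There are thus constants $\eta>0$ and $0<D_0\le\sigma\sqrt V/2$ such that the first term in (9) is at least $(1+\eta)D^2$ when $D\le D_0$, and at least $\kappa D_0^2$ otherwise. For small $\varepsilon$, the inequality
$$D(t,t')^2\ge\kappa D_0^2/2$$
is therefore preserved when both indices increase by one. It holds for $t'=0$, where $D=b_t$. Hence it holds for every pair $0\le t'<t\le T_n$.

Finally, consider a fresh observation of any latent state. Given its action values under $\theta_{t'}$, its action values under $\theta_t$ have independent Gaussian components with variance bounded below. Their conditional means are bounded by a constant with probability at least $1/2$. On that event, every action is greedy for $\theta_t$ with probability bounded below. Since $m\ge2$, part (b) follows. □

### A.5 Proof of Theorem 2(a)

Choose $B$ so that every vector $x$ whose summary $(Lx,\|x\|_S^2)$ lies in a fixed neighborhood of $(Q_\infty,q_\infty)$ is regular.

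**Step 1: the increments become small.** For standard Gaussian vectors $g,g'$ with cross-covariance $\varrho I$ and a Lipschitz function $f$,
$$\mathbb E\big(f(g)-f(g')\big)^2\le2(1-\varrho)\,\mathbb E\|\nabla f(g)\|^2.\tag{10}$$
This follows from the Hermite expansion and $1-\varrho^k\le k(1-\varrho)$.

Suppose the summaries of $x$ and $y$ are within $\eta$ of $(Q_\infty,q_\infty)$. In $Y(x)$ and $Y(y)$, replace both tables by $Q_\infty$ and rescale both Gaussian parts to variance $q_\infty$. This changes the variables by $O(\eta)$ in $L^2$. The gradient of a maximum has unit norm, so (10) gives
$$\|Y(x)-Y(y)\|_{L^2}\le\gamma\|x-y\|_S+C\eta.$$
By (6) and Lemma 3(i), for each sufficiently large fixed $t$,
$$\|x_{t+1}-x_t\|_S\le\gamma\sqrt V\,\|x_t-x_{t-1}\|_S+\eta_t+o_{\Pr}(1),$$
where $\eta_t\to0$ is deterministic.

Since $\gamma\sqrt V<1$, for every $\eta>0$ there is a fixed $t_0$ such that w.h.p. $x:=x_{t_0}$ has summary within $\eta$ of $(Q_\infty,q_\infty)$ and satisfies $|\mathcal Tx-x|\le\eta$. We choose $\eta$ after the constants in Step 2.

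**Step 2: contraction on explored vectors.** Define the linear map
$$a(u)=\big(Lu,\ 2\langle u,x\rangle_S\big).$$
Differentiating (4) in direction $u$ gives
$$\big(\bar Y'(x,u),\ 2[Y'(x,u),Y(x)]\big)=DF(Lx,\|x\|_S^2)\,a(u).$$
Since the recursion settles, there is a norm $\|\cdot\|_*$ in which $DF$ has operator norm at most some $\beta_0<1$ near $(Q_\infty,q_\infty)$.

Write $u=\alpha x+u_\perp$ with $\langle u_\perp,x\rangle_S=0$. The variables $\zeta_b^\top u_\perp$ are independent of the maximizing action $b(x)$. Thus $\zeta_{b(x)}^\top u_\perp$ is a centered Gaussian with variance $\|u_\perp\|_S^2$, and
$$[Y',Y']^{1/2}\le\gamma\sqrt V\,\|u\|_S+C_0\|a(u)\|_*.$$

Let $x,u$ belong to an explored subspace. Let $\pi$ differ from $\pi_x$ on at most $\delta n$ rows, and put $u'=\gamma W_\pi u$. If $\eta\le\varepsilon$, Lemma 3(iii) gives
$$\begin{aligned}
\|u'\|_S&\le\gamma\sqrt V\,\|u\|_S+C_0\|a(u)\|_*+\varepsilon|u|,\\
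\|a(u')\|_*&\le\beta_0\|a(u)\|_*+C\varepsilon|u|.
\end{aligned}$$
In the second line we replaced $\mathcal Tx$ by $x$, at a cost of at most $C\eta|u|$.

Choose $\vartheta>0$ with $\beta_0+\vartheta C_0<1$, and set
$$\mathcal N(u)=\|a(u)\|_*+\vartheta\|u\|_S.$$
This norm is equivalent to $|u|$, with constants independent of $n$ and $t_0$. For sufficiently small $\varepsilon$, there is a constant $\beta<1$ such that
$$\mathcal N(\gamma W_\pi u)\le\beta\,\mathcal N(u).\tag{11}$$
This fixes $\varepsilon$, and hence $\delta$ and $\delta'$. Now take $\eta$ sufficiently small relative to these constants.

**Step 3: the increments become smaller than every power of $1/n$.** A difference of maxima lies between the differences evaluated at the two maximizers. Therefore
$$x_{t+1}-x_t=\gamma W_\pi(x_t-x_{t-1}),\tag{12}$$
where each row of $\pi$ mixes the greedy actions at $x_t$ and $x_{t-1}$.

Put $t_1=\lceil\log^2n\rceil$ and query $x_1,\dots,x_{t_1+1}$. While the iterates remain within $\delta'$ of $x$, Lemma 3(ii) allows us to apply (11) to (12). Their total displacement is then at most $C\eta/(1-\beta)<\delta'$.

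By induction, they remain regular and within this neighborhood through time $t_1+1$. The first bound in Lemma 3(i) now gives
$$\|x_{t_1+1}-x_{t_1}\|\le e^{-c\log^2n}.\tag{13}$$

**Step 4: contraction for all later times.** Let $I$ be the set of rows whose top-two gap at $x_{t_1}$ is at most $1/n$. By Lemma 3(iv), $|I|\le\sqrt n$ w.h.p. Let $\mathcal J$ be the set of matrices $\gamma W_\pi$ for which $\pi$ agrees with $\pi_{x_{t_1}}$ outside $I$. Each such policy differs from $\pi_x$ on at most $\delta n/2+\sqrt n\le\delta n$ rows.

Write $A_0=\gamma W_{\pi_{x_{t_1}}}$. Draw $u\sim\mathcal N(0,I_n)$ independently of the data, and put $k=\lceil C_1\log n\rceil$. Extend the exploration with the queries
$$A_0^ju\quad\text{and}\quad A_0^je_i,\qquad 0\le j\le k,\quad i\in I.$$
Each query can be computed from earlier answers. There are $O(\sqrt n\log n)$ of them; if $|I|>\sqrt n$, we make no further queries. Thus Lemma 3(i)–(iii), and hence (11), apply to the enlarged subspace.

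For $A\in\mathcal J$, the range of $A-A_0$ lies in the span of $\{e_i:i\in I\}$. By induction, every product of at most $k$ members of $\mathcal J$, applied to $u$, lies in the enlarged subspace. We may therefore iterate (11). Since $|u|\le C$ w.h.p., a sufficiently large $C_1$ gives
$$\|A_k\cdots A_1u\|\le C\sqrt n\,\beta^{k-1}\le n^{-2}\quad\text{for all }A_1,\dots,A_k\in\mathcal J.$$

A product $A_*$ of largest operator norm can be chosen using the data alone. Since $u$ is independent of the data, $\|A_*u\|\ge\|A_*\|/n$ w.h.p. Consequently, *every* product of $k$ members of $\mathcal J$ has operator norm at most $1/n$. Shorter products have norm at most $C^k=n^{O(1)}$.

In the Euclidean ball of radius $n^{-2}$ around $x_{t_1}$, the greedy actions outside $I$ do not change, because $\|W_b\|\le C$. While the iterates remain in this ball, the matrices in (12) belong to $\mathcal J$. By (13), the sum of the norms of the subsequent increments is then at most
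$$n^{O(1)}e^{-c\log^2n}<n^{-2}.$$
By induction, the iterates never leave the ball. Their increments contract by a factor of $1/n$ every $k$ steps, so $x_t$ and $\theta_t$ converge geometrically. □

### A.6 Proof of Theorem 3

The fixed-time statement follows from (3) and (6). In A.5, the summary of $x_\infty$ is within $C\eta+o(1)$ of $(Q_\infty,q_\infty)$, and $\eta$ can be arbitrarily small. This proves the statement for $t=\infty$.

Let $\mathcal B$ be the Bellman optimality operator of the latent MDP. Since $q_\infty>0$ and $m\ge2$, strict Jensen's inequality and subadditivity of the maximum give
$$\mathcal BQ_\infty<Q_\infty\le\mathcal BQ_\infty+\gamma\sqrt{q_\infty}\,\mathbb E\max_bg_b.$$
The bounds follow by iteration, using monotonicity of $\mathcal B$ and $\mathcal B(Q+c)=\mathcal BQ+\gamma c$. □

### A.7 Proof of Proposition 1

*Case 1.* Use the distance
$$\Delta=\|Q-Q'\|_\infty+\nu|\sqrt q-\sqrt{q'}|.$$
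With common Gaussians, the two variables $Y$ differ by at most $\gamma\Delta$ in $L^2$, conditionally on $z$. Thus $F$ is a contraction with factor $\gamma(1+\nu\sqrt V)$. Its fixed point has $q_\infty>0$, where the change of variable $q\mapsto\sqrt q$ is smooth. Hence $\rho(DF)<1$ there.

*Case 2.* Adding a constant to $r$ shifts each $Q_t$ by a constant and changes neither $q_t$ nor the Jacobian. It therefore suffices to consider $r$ near zero.

At $r=0$, every $Q_t$ is constant and
$$q_{t+1}=V\sigma^2+\gamma^2\kappa Vq_t,\qquad Q_{t+1}=\gamma Q_t+\gamma\sqrt{q_t}\,\mathbb E\max_bg_b.$$
This orbit converges. At its limit, the derivative of the $q$ component with respect to $Q$ vanishes, because $\max_bg_b$ is independent of $(h',\arg\max_bg_b)$. The Jacobian is therefore block triangular. Its diagonal blocks are $\gamma$ times a stochastic matrix and the scalar $\gamma^2\kappa V$.

Consequently, $F$ contracts a small ball around the limit into its interior, in a suitable norm. For sufficiently small $r$ this remains true, and the orbit still enters the ball after finitely many steps.

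*Case 3.* For deterministic latent transitions, the Gaussian Poincaré inequality gives $q_{t+1}\le V\sigma^2+\gamma^2Vq_t$. Therefore, for $t\ge1$,
$$V\le q_t/\sigma^2\le\frac V{1-\gamma^2V},\qquad \limsup_t\|Q_t-Q^*\|_\infty\le C\sigma.$$
In the coordinates $(\tilde Q,\tilde q)=((Q-Q^*)/\sigma,\ q/\sigma^2)$, the orbit eventually stays in a compact convex set that does not depend on $\sigma$.

As $\sigma\to0$, the rescaled action gaps tend to infinity. Gaussian tail bounds show that, on this set, the rescaled map converges in $C^1$ to
$$(\tilde Q,\tilde q)\mapsto\big(\gamma P_*\tilde Q,\ V+\gamma^2V\tilde q\big),$$
where $P_*$ is the state-action transition matrix of the optimal policy. This affine map is a strict contraction in the max-norm. For small $\sigma$, the rescaled map therefore has Jacobian norm uniformly below one on the set. The orbit is Cauchy, and its limit satisfies $\rho(DF)<1$. □
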